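# Combinatorial Semi-Bandits with Biased Triggering: A Sharp Threshold for Cascading Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for combinatorial bandits with probabilistically triggered arms (CMAB-T) assume that being triggered does not bias an arm's outcome. We ask what remains without this assumption, and answer the question for combinatorial cascading bandits. An action uses $K$ of $m$ arms and succeeds if all of them work. When several arms fail, an arbitrary rule decides which $d$ of them to report. Every such problem satisfies monotonicity and triggering probability modulated (TPM) smoothness. Nevertheless, sublinear regret with polynomial dependence on $m$ is possible exactly when the best action is guaranteed to succeed with probability at least $e^{-d}$. Below this threshold, regret stays linear for $(\Theta(m/K))^{\theta K}$ rounds, up to polynomial factors, where $\theta$ is the survival probability of a Poisson branching process. The long-run minimax regret is $\tilde\Theta(\sqrt{mKT})$ for $d=1$ and $\tilde\Theta(\sqrt{mT})$ for $d\ge2$.

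## 1 Introduction

In a combinatorial multi-armed bandit, a player repeatedly chooses an action whose reward depends on several random base arms. In the CMAB-T model [1, 2], the action triggers a random set $\tau$ of arms, and the player learns from their outcomes. A central example is the conjunctive cascading bandit [3]: the action is a route, the arms are links, and a failed transmission reveals the first broken link.

Wang and Chen [1] showed that monotonicity and the TPM condition give polynomial regret, however rarely an arm is triggered. Their triggering function may depend on the whole outcome vector $X$, so they also assume
$$\mathbb E[X_i\mid i\in\tau]=\mathbb E[X_i].\tag{1}$$
This holds when the decision to inspect an arm is made before its outcome is seen. It can fail when the system first learns what went wrong and then chooses what to report, as with a truncated error log.

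In this paper we drop (1) and require only that reports be truthful and list $d$ failures whenever there are that many. Suppose the best action succeeds with probability at least $\rho$. We prove the following.

- **Threshold.** Regret $\mathrm{poly}(m)\cdot\tilde O(\sqrt T)$ is achievable if $\rho\ge e^{-d}$, even against an unknown adaptive reporting rule. If $\rho<e^{-d}$, a fixed and known rule forces linear regret for exponentially many rounds.
- **Exponent.** That linear phase lasts $(\Theta(m/K))^{\theta K}$ rounds, up to polynomial factors, where $\theta>0$ solves $(1-\theta)^d=\rho^\theta$.
- **Long-run rate.** With one reported failure, bias costs a factor $\sqrt K$. A second reported failure removes this factor.

The main text gives the algorithms and ideas. Complete proofs are in the supplementary material.

**Related Work.** Liu et al. [4] keep assumption (1) and remove the polynomial dependence on $K$ for cascading bandits. Zhuo and Nagarajan [5] and Harada et al. [6] obtain $\tilde O(\sqrt{mT})$ regret for broad classes of sequential probing problems with binary arms, where (1) is automatic. Particular distortions of the feedback have been studied, namely filtered observations [7] and bias from ties between discretized maxima [8]. To our knowledge, arbitrary outcome-dependent triggering has not been analyzed.

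We borrow several tools. Reported failure rates as one-sided bounds go back to competing risks [9], and the possible laws of a selection from a random set are described by Artstein [10]. We also use phased elimination [11], and estimate a log-probability by waiting for a success, as in inverse binomial sampling [12].

## 2 General Framework

The base arms are independent Bernoulli variables $X_1,\dots,X_m$ with unknown means $\mu_i$. An arm *works* if its outcome is 1 and *fails* otherwise. For $A\subseteq[m]$, write $\mu^A=\prod_{i\in A}\mu_i$. The action space $\mathcal S$ is any family of $K$-subsets of $[m]$. Smaller actions can be padded with arms that never fail.

In round $t$ the player chooses $S_t$, a fresh outcome vector is drawn, and the reward is 1 if every arm of $S_t$ works. The player sees a triggered set $\tau_t\subseteq S_t$ and the outcomes in it. Let $W_t$ be the set of failed arms of $S_t$. We write $r_S(\mu)=\mu^S$, $\mathrm{opt}=\max_S r_S(\mu)$, and
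$$Reg(T)=\mathbb E\sum_{t=1}^T\big(\mathrm{opt}-r_{S_t}(\mu)\big).$$
Throughout, $m\ge2$, $T\ge3$ and $L=\ln(mT)$.

### 2.1 An Example of Biased Triggering

Take actions $\{1,2\}$ and $\{3,4\}$, with $\mu=(0.75,0.75,0.55,1)$. A success triggers the whole action. A failure triggers one failed arm, chosen uniformly.

Under $\{1,2\}$, each arm is seen working with probability $18/32$ and seen failing with probability $7/32$. Its empirical mean therefore tends to $0.72$. Since $0.72^2<0.55<0.75^2$, the CUCB algorithm of [1] settles on the worse action and has linear regret.

## 3 The Reporting Condition

**Condition 1 ($d$-Reporting).** Let $1\le d\le K$. If $|W_t|<d$, then $\tau_t=S_t$. Otherwise $\tau_t$ contains at least $d$ arms of $W_t$.

We call a round *short* in the first case and *saturated* in the second. The player can tell which case occurred, and can deduce the reward. The classical cascade satisfies Condition 1 with $d=1$.

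The condition preserves the other hypotheses of [1]. Monotonicity is clear, and TPM smoothness also holds. Let $p_i^{\mu,S}$ be the probability that $S$ triggers $i$.

**Lemma 1.** *For every $d$-reporting triggering function,*
$$|r_S(\mu)-r_S(\mu')|\le4K\sum_i p_i^{\mu,S}|\mu_i-\mu_i'|.$$

Our upper bounds allow $\tau_t$ to be chosen by an adversary who knows $\mu$, the history and the current outcomes. Our lower bounds use a fixed triggering function known to the player. That function also reads $m$ auxiliary independent Bernoulli arms that belong to no action, as the model of [1] permits.

**Definition 1.** Fix $d$ and $\rho\in(0,1)$. Let $Reg^*(T)$ be the supremum, over $d$-reporting instances with parameters $m$ and $K$, of the minimax regret over environments with $\mathrm{opt}\ge\rho$. Put $c=\ln(1/\rho)/d$, and let $\theta=\theta(c)$ be the largest root in $[0,1)$ of
$$1-\theta=e^{-c\theta}.$$

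Thus $\theta$ is the survival probability of a branching process with Poisson$(c)$ offspring, and $\theta=0$ exactly when $\rho\ge e^{-d}$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$ and $\rho$.

## 4 Algorithms and Regret Bounds with Biased Triggering

For the upper bounds we replace $\rho$ by $\min\{\rho,e^{-d}\}$. This leaves $\theta$ unchanged and gives $c\ge1$. Set
$$j=\min\{K,\lceil\theta K\rceil+1\},\qquad \delta=\frac{\rho}{4K^2},\qquad n=\Big\lceil\frac{2KL}{\delta^2}\Big\rceil,\qquad \Lambda=\Big(\frac{em}{K}\Big)^{\theta K}.$$
At or above the threshold, $j=1$ and $\Lambda=1$.

**Screening.** Both algorithms keep a number $u(A)$, initially 1, for every $j$-set $A$. An action is *admissible* if the average of $u$ over its $j$-subsets is at least $\rho^{j/K}$. If no action is admissible, the player plays arbitrarily.

The algorithms declare a *time-out* after playing an action $S$ in $n$ consecutive saturated rounds. For each $j$-set $A\subseteq S$, let $f(A)$ be the fraction of those rounds in which no arm of $A$ was reported failed. The time-out replaces $u(A)$ by $\min\{u(A),f(A)+\delta\}$.

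**Lemma 2.** *With probability at least $1-1/T$, we have $u(A)\ge\mu^A$ for all $A$ at all times, and every optimal action stays admissible. In every execution, admissible actions time out at most $M=(4e^2/\rho)\,m^2\Lambda$ times.*

**One reported failure.** To *probe* $S$, play it until it succeeds. If this takes $G$ rounds, draw independent standard exponentials $E_1,\dots,E_G$ and return $\ln(E_1+\dots+E_G)+\gamma_0$, where $\gamma_0$ is Euler's constant. We identify actions with their 0/1 vectors.

> **Algorithm 1: Elimination with time-outs ($d=1$).**
> 1. Let $\mathcal A$ be the set of admissible actions, and set $\ell=0$.
> 2. Compute a G-optimal design $\pi$ on $\mathcal A$ (Fact 1). Probe each $S$ exactly $\lceil\pi(S)N_\ell\rceil$ times, where $N_\ell=32mKL\,4^\ell$. If $\ell=0$ and a probe reaches $n$ failures, declare a time-out and return to step 1.
> 3. Fit a linear function $\hat\lambda$ to this phase's probes by least squares. Keep the actions with $\hat\lambda(S)\le\min_{\mathcal A}\hat\lambda+2^{1-\ell}$. Increase $\ell$ by one and go to step 2.

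**Theorem 1.** *If $d=1$ and $\mathrm{opt}\ge\rho$, Algorithm 1 has*
$$Reg(T)=O\big(\sqrt{mKTL}+m^9L^2\Lambda\big).$$

**Two or more reported failures.** An arm $i\in S_t$ is *clean* in round $t$ if $|W_t\setminus\{i\}|\le d-2$. Such a round is short, so the player recognizes this event. Let $T_i$ count the clean observations of $i$, and let $\hat q_i$ be the fraction of failures among them.

> **Algorithm 2: CUCB with time-outs ($d\ge2$).** Repeat the following *run*.
> 1. Set $\bar\mu_i=1-\big(\sqrt{\hat q_i}-2\sqrt{L/T_i}\big)_+^2$, with $\bar\mu_i=1$ if $T_i=0$.
> 2. Choose an admissible $S$ maximizing $r_S(\bar\mu)$.
> 3. Play $S$ until the first short round or a time-out. Update $T_i$, $\hat q_i$ and $u$.

**Theorem 2.** *If $d\ge2$ and $\mathrm{opt}\ge\rho$, Algorithm 2 has*
$$Reg(T)=O\big(L\sqrt{mT}+m^9L^2\Lambda\big).$$
*When $\theta=0$, step 2 may be replaced by one call to an exact offline oracle on the means $\min\{\bar\mu_i,u(\{i\})\}$.*

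We have not optimized the factor $m^9$. Apart from the oracle version of Algorithm 2, we make no claim of computational efficiency.

### 4.1 Ideas in the Regret Analysis

An action that almost never succeeds teaches the player very little through its reward. If its rounds are saturated, however, the rule must blame $d$ of its arms each time, and an arm cannot be blamed more often than it fails. An action with reward at least $e^{-d}$ has $\sum_{i\in S}(1-\mu_i)<d$. Hence a saturated action that still looks this good must expose new unreliability in some arm. This can happen only polynomially often.

Below the threshold, evenly spread blame is consistent with what is expected of each single arm. We then turn to groups. A group of $xK$ arms escapes even blame with probability about $(1-x)^d$. In an action of reward $\rho$, such a group works with probability at least $\rho^x$ on average. A contradiction appears exactly when $x>\theta$, which explains the choice of $j$.

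### 4.2 Application to Disjunctive Cascading Bandits

In the disjunctive form, the reward is 1 if some arm of $S$ has outcome 1. Suppose that a round with reward 0 triggers all of $S$, and that any other round triggers at least one arm with outcome 1. This form has no threshold.

**Corollary 1.** *In the disjunctive form, regret $O(\sqrt{mKTL}+m^2L)$ is achievable for all $\mu$. If $m/K\ge2$ is an integer and $T\ge mK$, some instance forces regret $\Omega(\sqrt{mKT})$.*

### 4.3 Discussions and Comparisons

**Comparison with [1].** For unbiased cascades, Wang and Chen prove regret $O(\sqrt{mKT\log T})$. Theorem 1 recovers this leading term under arbitrary bias, with a polynomial additive term once $\mathrm{opt}\ge1/e$. By Lemma 1 and Theorem 3 below, no algorithm can achieve their general bound without (1), even when the reward is observed.

**Comparison with [4–6].** These works reach $\tilde O(\sqrt{mT})$ with unbiased observations. Theorem 2 matches this leading term under every rule that reports two failures. Theorem 4 shows that one reported failure is not enough.

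**Comparison with generalized linear bandits.** Ignoring the reports leaves a generalized linear bandit [13]. Its slope parameter is $1/\min_S r_S(\mu)$, which may be infinite here. Indeed, finding one perfect route among $(m/K)^K$ otherwise dead routes from rewards alone takes order $(m/K)^K$ rounds. Even adversarial reports reduce this exponent from $K$ to $\theta K$.

## 5 Lower Bounds for Biased Triggering

We use the *stage instance*. The arms are split into $K$ stages of $b=m/K$ parallel links, and an action takes one link from each stage.

**Theorem 3.** *Let $\rho<e^{-d}$. There is $C=C(d,\rho)$ such that, if $K\ge C$ and $m/K$ is an integer at least $6/\theta$, then*
$$Reg^*(T)\ge\frac\rho8\min\Big\{T,\ \Big(\frac{\theta m}{3K}\Big)^{\theta K-C}\Big\}.$$

**Theorem 4.** *Let $\rho\in(0,1)$, let $m/K\ge2$ be an integer, and let $T\ge mK$. Then $Reg^*(T)=\Omega(\sqrt{mKT})$ for $d=1$, and $Reg^*(T)=\Omega(\sqrt{mT})$ for $d\ge2$.*

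Take $m/K=\lceil6/\theta\rceil$ and $T=\lfloor2^{\theta K-C}\rfloor$ in Theorem 3. Together with Theorems 1 and 2, this gives the threshold.

**Corollary 2.** *A bound $Reg^*(T)\le\mathrm{poly}(m)\,T^{1-\varepsilon}$, with $\varepsilon>0$, holds for all $m,K,T$ if and only if $\rho\ge e^{-d}$.*

## 6 Conclusion and Future Work

For cascading bandits, truthful reports can replace unbiased ones exactly when they list at least $\ln(1/\rho)$ failures. Three questions remain. Our bounds determine the base of the exponential only up to a constant factor. We do not know whether a standard offline oracle suffices for $d=1$. Finally, the same question can be asked for influence maximization when the platform chooses which live edges to report.

# Supplementary Materials

We write $q_i=1-\mu_i$ and
$$\phi(a)=\binom{K-a}{d}\Big/\binom Kd=\binom{K-d}{a}\Big/\binom Ka .$$
This is the probability that a $d$-subset and an $a$-subset of a $K$-set are disjoint, when either is chosen uniformly. It satisfies $\phi(a)\le(1-a/K)^d$.

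## A Main Regret Analysis

### A.1 Proof of Lemma 2

Fix a $j$-set $A$ and a window of $n$ consecutive rounds. By Hoeffding's inequality, the fraction of these rounds in which all of $A$ works is below $\mu^A-\delta$ with probability at most $(mT)^{-4K}$. There are at most $m^KT$ such pairs, so with probability at least $1-1/T$ this never happens.

A working arm is never reported failed. Hence on this event every update preserves $u(A)\ge\mu^A$. For an optimal $S$, the AM–GM inequality shows that the average of $\mu^A$ over its $j$-subsets is at least $(\mu^S)^{j/K}\ge\rho^{j/K}$. So $S$ is admissible.

For the second claim we first show that
$$\phi(j)\le\rho^{j/K}-2\delta.\tag{2}$$
If $j=K$, then $\phi(j)=0$ and (2) is clear. Otherwise $x=j/K\ge\theta+1/K$. The function $h(y)=e^{-cy}-1+y$ has $h(\theta)=0$, $h'(\theta)\ge0$, and $h''\ge e^{-c}$ on $[0,1]$. So $h(x)\ge e^{-c}/(2K^2)$, and
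$$\rho^{j/K}-\phi(j)\ge e^{-cxd}-(1-x)^d\ge e^{-c(d-1)}h(x)\ge\frac{\rho}{2K^2}.$$

In a saturated round, at most a fraction $\phi(j)$ of the $j$-subsets of $S$ avoid the reported failures. After a time-out, the average of $u$ over these subsets is therefore at most $\phi(j)+\delta\le\rho^{j/K}-\delta$. If $S$ was admissible, $\sum_Au(A)$ has dropped by at least $\delta\binom Kj$.

This sum starts at $\binom mj$, never increases, and stays nonnegative. Also $K(K-1)\cdots(K-j+1)\ge(K!)^{j/K}\ge(K/e)^j$, and $j\le\theta K+2$. The number of such time-outs is thus at most $\delta^{-1}(em/K)^j\le M$. ∎

### A.2 Proof of Theorem 1

**Fact 1 (Kiefer–Wolfowitz; [11, Theorem 21.1]).** For a finite set $\mathcal A\subset\mathbb R^m$ there is a distribution $\pi$ on at most $m^2$ of its elements such that $V(\pi)=\sum_x\pi(x)xx^\top$ is invertible on the span of $\mathcal A$, and $x^\top V(\pi)^{-1}x\le m$ for all $x\in\mathcal A$.

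**Probes.** Let $\lambda(S)=\sum_{i\in S}\ln(1/\mu_i)$. If $r_S=r_S(\mu)>0$, then $G$ is geometric, and $E_1+\dots+E_G$ is exponential with rate $r_S$. The probe returns $\lambda(S)+\xi$, where $\xi-\gamma_0$ is the logarithm of a standard exponential. For $|s|\le1/2$,
$$\ln\mathbb Ee^{s\xi}=\gamma_0s+\ln\Gamma(1+s)=\sum_{k\ge2}\frac{\zeta(k)(-s)^k}{k}\le2s^2.\tag{3}$$

**Accuracy.** Condition on the start of a phase, counting each attempt at phase 0 separately. If some action of the design has reward zero, the phase never finishes. Otherwise every action of $\mathcal A$ lies in the span of the design, and so uses only arms with $\mu_i>0$. Then $\lambda$ is finite and linear on $\mathcal A$.

For the analysis, let all planned probes finish on imaginary rounds, even if the phase is interrupted. Their noises $\xi_s$ are independent. Let $S_s$ be the action of probe $s$, and let $V=\sum_sS_sS_s^\top\succeq N_\ell V(\pi)$. For $S\in\mathcal A$,
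$$\hat\lambda(S)-\lambda(S)=\sum_sw_s\xi_s,\qquad w_s=S^\top V^{-1}S_s .$$
Fact 1 and Cauchy–Schwarz give $\sum_sw_s^2\le m/N_\ell$ and $|w_s|\le m/N_\ell$. Applying (3) with Chernoff parameter $2^{-\ell}N_\ell/(4m)$ yields
$$\Pr\{|\hat\lambda(S)-\lambda(S)|>2^{-\ell}\}\le2\exp\Big(-\frac{4^{-\ell}N_\ell}{8m}\Big)=2(mT)^{-4K}.$$
At most $T$ phases start, and $|\mathcal S|\le m^K$. So with probability at least $1-1/T$, every finished phase is accurate.

On this event and that of Lemma 2, an optimal action is never eliminated. Moreover, every action used in a phase $\ell\ge1$ satisfies
$$g_S:=\ln(\mathrm{opt}/r_S)\le8\cdot2^{-\ell}\le4.\tag{4}$$
The failure of either event adds at most 2 to the regret. We may therefore count only phase 0 and those later probes that satisfy (4).

**Regret.** There are at most $M+1$ attempts at phase 0. Each has at most $N_0+m^2$ probes of at most $n$ rounds. Since $n=O(K^5L)$, their total length is $O(m^9L^2\Lambda)$.

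Under (4), a round costs at most $g_S$. A probe has expected cost at most $(\mathrm{opt}-r_S)/r_S=e^{g_S}-1\le14g_S$. For any $k\ge0$, the later phases thus cost at most
$$\sum_{\ell=1}^{k}112\cdot2^{-\ell}(N_\ell+m^2)+8\cdot2^{-k}T.$$
Choosing the least $k$ with $4^k\ge T/(mKL)$ makes this $O(\sqrt{mKTL}+m^2L)$. ∎

### A.3 Proof of Theorem 2

Whether $i$ is clean depends only on the action and on the other arms. The successive clean outcomes of $i$ are therefore i.i.d. with mean $\mu_i$.

We use the Chernoff bound and the inequality $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. With probability at least $1-2mTe^{-4L}\ge1-1/T$, they give $|\sqrt{\hat q_i}-\sqrt{q_i}|\le2\sqrt{L/T_i}$ for all arms and all $T_i\ge1$. This implies
$$0\le\bar\mu_i-\mu_i\le8\sqrt{q_iL/T_i}.\tag{5}$$

On this event and that of Lemma 2, the action $S$ of every run is admissible and satisfies $r_S(\bar\mu)\ge\mathrm{opt}\ge\rho$. The same holds in the oracle version. There $\prod_{i\in S}\min\{\bar\mu_i,u(\{i\})\}\ge\mathrm{opt}$, and AM–GM gives admissibility.

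At a cost of 2 in regret, we count only runs at whose start these properties and (5) hold. Let $Q=\lceil256K^2L/\rho^2\rceil$, and call an arm *settled* if $T_i\ge Q$. By (5), a settled arm has $\bar\mu_i-\mu_i\le\rho/(2K)$.

**Runs with an unsettled arm.** Suppose such a run ends in a short round. The failed set $W$ of that round has its original law conditioned on $|W|<d$. Let $i$ be an arm of $S$ with the smallest mean.

If $|W|<d$ and $i$ is not clean, then $|W|=d-1\ge1$ and $i\notin W$. Replace the lowest-numbered element $k$ of $W$ by $i$. This makes $i$ clean, and it does not decrease the probability of the outcome, because $q_i\mu_k\ge q_k\mu_i$. The map is at most $(K-1)$-to-one. Hence
$$\Pr\{i\text{ is clean}\mid |W|<d\}\ge1/K.$$

If $i$ is unsettled, an unsettled arm is thus clean with conditional probability at least $1/K$. If $i$ is settled, then $\mu_i\ge\bar\mu_i-\rho/2\ge\rho/2$. With conditional probability at least $\rho/(2K)$, arm $i$ is then clean and works. In that event $|W|\le d-2$, so every arm of $S$ is clean.

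In both cases some unsettled arm is clean with conditional probability at least $\rho/(2K)$. This can happen at most $mQ$ times. At most $M$ counted runs time out, and at most one is cut by the horizon. The expected number of rounds in runs with an unsettled arm is therefore at most
$$n\,(2KmQ/\rho+M+1)=O(m^9L^2\Lambda).$$

**Runs with all arms settled.** Here $r_S(\mu)\ge r_S(\bar\mu)-\rho/2\ge\rho/2$, so $\sum_{i\in S}q_i\le\ln(2/\rho)$. By (5) and Cauchy–Schwarz, each round costs at most
$$\sum_{i\in S}(\bar\mu_i-\mu_i)\le8\Big(L\ln(2/\rho)\sum_{i\in S}1/T_i\Big)^{1/2}.$$
The counters change only when the run ends. Each round succeeds with probability at least $\rho/2$, and a success increases $T_i$ for all $i\in S$. So the expected total of $\sum_{i\in S_t}1/T_i$ over these rounds is at most $(2/\rho)m(1+\ln T)$. A second use of Cauchy–Schwarz bounds their regret by $O(L\sqrt{mT})$. ∎

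## B Proofs for the Smoothness Condition and the Application

### B.1 Proof of Lemma 1

Write $p_i=p_i^{\mu,S}$ and $\eta_i=|\mu_i-\mu'_i|$. An arm $i\in S$ is triggered whenever the other arms of $S$ all work. Hence $p_i\ge\mu^{S\setminus\{i\}}\ge r_S(\mu)$.

By monotonicity, we may replace $\mu'$ by its coordinatewise minimum or maximum with $\mu$. If $\mu'\le\mu$, telescoping gives
$$r_S(\mu)-r_S(\mu')\le\sum_{i\in S}\mu^{S\setminus\{i\}}\eta_i\le\sum_ip_i\eta_i.$$

Now let $\mu'\ge\mu$. Put $F=\{i\in S:q_i\ge1/(2K)\}$ and $H=S\setminus F$. Let $\mu''$ equal $\mu'$ on $F$ and $\mu$ elsewhere.

After drawing the outcomes and the triggered set, repair each failed $i\in F$ independently with probability $\eta_i/q_i\le2K\eta_i$. The repaired outcomes have means $\mu''$. A failure becomes a success only if a triggered failed arm is repaired. Therefore
$$x:=r_S(\mu'')-r_S(\mu)\le2K\sum_{i\in F}p_i\eta_i.$$
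Since $\mu^H\ge1/2$ and $\sum_{i\in H}\eta_i\le1/2$,
$$r_S(\mu')-r_S(\mu'')\le(\mu')^F\sum_{i\in H}\eta_i\le2\big(r_S(\mu)+x\big)\sum_{i\in H}\eta_i\le x+2\sum_{i\in H}p_i\eta_i.$$
Adding the two bounds proves the lemma. ∎

### B.2 Proof of Corollary 1

Let $\lambda(S)=\sum_{i\in S}\ln(1/q_i)$, so that the expected reward is $1-e^{-\lambda(S)}$. Run Algorithm 1 on all actions, without time-outs. End each probe at the first reward 0, and keep the actions whose estimate is within $2^{1-\ell}$ of the largest.

A probe with $\lambda(S)=\infty$ never ends and costs nothing. Any other probe has expected cost at most $1-e^{-g_S}\le\min\{1,g_S\}$, where $g_S=\max\lambda-\lambda(S)$. So phase 0 costs at most $N_0+m^2$, and the rest of Section A.2 applies unchanged.

The lower bound is proved at the end of Section C.2. ∎

## C Lower Bound Proofs

In the stage instance, give each link $i$ an auxiliary arm, and call $i$ *marked* if that arm has outcome 1. In all environments below, the auxiliary means are 0 or 1.

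### C.1 Proof of Theorem 3

Let $q=1-\rho^{1/K}$, and let $J$ be the least $a$ with $\phi(a)<\rho^{a/K}$. Then $1\le J\le K$. The stochastic order in the next lemma is of the kind studied in [14].

**Lemma 3.** *Let $A\subseteq S$ have size $a<J$. Let $D$ be a uniform $d$-subset of $S$, and let $V$ contain each element of $A$ independently with probability $q$. They can be coupled so that $D\cap A\subseteq V$.*

*Proof.* Since $\phi(a)>0$, we have $K-a\ge d$. For $0\le s\le a$,
$$\frac{\Pr\{|D\cap A|=s\}}{\Pr\{|V|=s\}}\ \propto\ \binom{K-a}{d-s}\Big(\frac{1-q}{q}\Big)^s.$$
This ratio is log-concave in $s$, and at $s=0$ it equals $\phi(a)/\rho^{a/K}\ge1$. So it is at least 1 on an initial interval and below 1 afterwards. Hence $|D\cap A|$ is stochastically dominated by $|V|$.

Couple the two sizes monotonically, and take both sets to be initial segments of one uniform ordering of $A$. Complete $D$ with a uniform subset of $S\setminus A$. ∎

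**The triggering function.** Let $A$ be the set of marked links of $S$. If $|A|<J$ and all of $S\setminus A$ has failed, trigger a set $D$ drawn from the coupling of Lemma 3, conditioned on $V=W\cap A$. Such a $D$ consists of $d$ failed arms. In all other cases trigger $S$. This function is $d$-reporting.

**The environment.** Draw an action $S^*$ uniformly. Mark exactly its links and give them mean $\rho^{1/K}$. Give all other links mean 0, so that $\mathrm{opt}=\rho$. Whenever $|S_t\cap S^*|<J$, the reward is 0 and the feedback is a uniform $d$-subset of $S_t$, all failed.

Run any algorithm on simulated feedback of this form. Its actions are independent of $S^*$. Each of them meets $S^*$ in at least $J$ links with probability at most $1/H$, where $H=b^J/\binom KJ$. The real game can be coupled to agree with the simulation until this first happens.

With probability at least $1/2$, then, the first $\min\{T,\lfloor H/2\rfloor\}$ actions all have expected reward 0. If $H\ge2$, some $S^*$ gives regret at least $(\rho/8)\min\{T,H\}$.

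**The size of $H$.** Let $K>d$ and $c'=c(1-d/K)$. If $x=a/(K-d)\le\theta(c')$, then
$$\phi(a)\ge(1-x)^d\ge e^{-c'xd}=\rho^{a/K}.$$
Thus $J>\theta(c')(K-d)$.

The function $\theta(\cdot)$ vanishes on $(0,1]$. On $[1,\infty)$ it is the inverse of $-\ln(1-x)/x=1+x/2+x^2/3+\cdots$. It is therefore 2-Lipschitz, which gives
$$J\ge\theta K-(2c+1)d.$$
For $K$ large in terms of $d$ and $\rho$, we also have $J/K\ge e\theta/3$. So
$$H\ge\Big(\frac{bJ}{eK}\Big)^J\ge\Big(\frac{\theta b}{3}\Big)^J\ge2,$$
and the theorem follows. ∎

### C.2 Proof of Theorem 4

First let $d=1$. Put $\kappa=\min\{1,\ln(1/\rho)\}$ and $\varepsilon=c_0\sqrt{b/T}$, where $c_0\le\kappa^2/4$ is a small constant. Since $T\ge mK$, we have $\varepsilon\le\kappa^2/(4K)$.

For a set $Z$ of marked links, let $\mu_i=e^{-\lambda_i}$ with
$$\lambda_i=\kappa/K-\varepsilon\,\mathbb I\{i\in Z\}.$$
Every expected reward then lies in $[e^{-\kappa},e^{-3\kappa/4}]$, so $\mathrm{opt}\ge\rho$.

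**The reports can be made uninformative.** We want to choose one element of $W$ so that, conditioned on $W\ne\emptyset$, it is uniform on $S$. By the fractional form of Hall's theorem (see [10]), this is possible if
$$\Pr\{W\cap A\ne\emptyset\mid W\ne\emptyset\}\ge|A|/K\quad\text{for all }A\subseteq S.\tag{6}$$
For a nonempty proper subset $A$, put $x=\sum_{i\in A}\lambda_i$ and $y=\sum_{i\in S\setminus A}\lambda_i$. We have $e^x-1\ge x(1+x/2)$ and $1-e^{-y}\le y/(1+y/2)$. The odds of the event in (6) are therefore
$$\frac{e^x-1}{1-e^{-y}}\ge\frac xy\Big(1+\frac{x+y}2\Big)\ge\frac{|A|}{K-|A|}\Big(1-\frac\kappa4\Big)\Big(1+\frac{3\kappa}8\Big)\ge\frac{|A|}{K-|A|}.$$
This proves (6).

The triggering function reads $Z$ from the auxiliary arms. It triggers the chosen element on a failure and all of $S$ on a success. The feedback is then equivalent to the reward bit together with independent noise.

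**Testing each stage.** We finish with the standard change of measure [11]. Let $Z$ be a uniformly random action. Playing $S$ costs at least $\varepsilon|S\setminus Z|/e$.

Fix one stage and the marks in all other stages. Let $P_i$ be the law of the game when link $i$ of this stage is marked, and $P_0$ the law when none is. Let $U_i$ count the rounds that use $i$. The rewards are bounded away from 0 and 1, so $\mathrm{KL}(P_0\|P_i)\le C_1\varepsilon^2\,\mathbb E_0U_i$ with $C_1=C_1(\rho)$. By the inequalities of Pinsker and Jensen,
$$\frac1b\sum_i\mathbb E_iU_i\le\frac Tb+T\sqrt{\frac{C_1\varepsilon^2T}{2b}}\le\frac{3T}4$$
for small enough $c_0$. Each stage thus contributes at least $\varepsilon T/(4e)$ to the average regret. The total is $\Omega(K\sqrt{bT})=\Omega(\sqrt{mKT})$.

**The case $d\ge2$.** Let all actions share $K-1$ perfect links and differ in one of the remaining $m-K+1$ links. Always trigger the whole action. This is the argument above with a single stage, and it gives $\Omega(\sqrt{mT})$.

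**The disjunctive form.** Exchange the outcomes 0 and 1 of the links, and take $\kappa=1$ and $\lambda_i=1/K-\varepsilon\,\mathbb I\{i\notin Z\}$. The optimal action is again $Z$, and the same estimates give the lower bound in Corollary 1. ∎
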